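# Minimum Description Length codes of random log-linear models generate Dirichlet frequencies in the proportional limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normalized Maximum Likelihood (NML) code of a statistical model can be read as a generator of samples. Cubero, Marsili and Roudi studied these samples for four particular models. We ask what they look like for a typical model. We take a log-linear model with $d$ independent Gaussian features on $S$ states, and samples of size $N$, in the limit $d/S\to\delta\in(0,1)$, $N/S\to\rho\in(0,\infty)$. First, we prove that the code generates the frequency distribution of the Dirichlet NML on an effective alphabet of explicit size, and that the model fits these samples with vanishing Kullback–Leibler divergence. Second, we compute the parametric complexity up to $o(S)$. It has a second order transition at a value $\delta_c(\rho)$, below which the effective alphabet is set by $d$ and $N$ alone. Third, we show that tilting the code by its resolution produces a continuous localization transition at $\beta=-z/\log N$, with $z>0$ explicit.

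## 1. Introduction

Optimal codes are usually judged by their length, but they are also probability distributions, and one can draw samples from them. Cubero, Marsili and Roudi [1] (see also [2]) proposed this as a way to understand broad frequency distributions. They derived the frequency law of the Dirichlet NML and observed broad laws for independent spins, the Sherrington–Kirkpatrick model and restricted Boltzmann machines. They also argued that NML codes sit at a localization transition.

These models are special, and the interacting ones were accessible only by simulation. It is therefore natural to ask: **what does the NML of a typical model generate?** We answer this for a model drawn uniformly from the $d$-dimensional exponential families that contain the uniform distribution.

The classical expansion of the parametric complexity [3] holds for a fixed model, so it does not apply when $d$ is comparable to $N$. Large-alphabet asymptotics are known for the Dirichlet model [4], whose counts are approximately independent [5]. The complexity of spin models in the large-sample limit is studied in [6]. The closest work on random features that we know of concerns binary regression in fixed dimension [7]. Mourtada [8] related the complexity of convex Gaussian location models to intrinsic volumes. None of these works determines the complexity, or the samples, of the NML of a generic family of growing dimension.

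The difficulty is that the NML weighs every sample by its maximum likelihood, and there is no closed form for this. Our main step is an inequality showing that the samples which the model fits exactly already give the correct exponential order.

Section 2 states the results and Section 3 discusses them. The appendices contain the remaining proofs.

**Setting the scene**

### 1.1 Samples, codes and random models

Let $\hat s$ be a sample of $N$ points in an alphabet $\chi$ of size $S$. State $s$ occurs $k_s$ times, and $m_k$ states occur exactly $k$ times. The empirical distribution is $\hat p_s=k_s/N$, and its entropy $\hat H[s]$ is the *resolution*. The entropy of the distribution $km_k/N$ is the *relevance*. Logarithms are natural.

The model and its NML code [9] are
$$
f(s|\theta)=\frac{e^{\theta\cdot x_s}}{\sum_{s'}e^{\theta\cdot x_{s'}}},\qquad \bar P(\hat s)=e^{-\bar{\mathcal R}}\sup_{\theta\in\mathbb R^d}f(\hat s|\theta),
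$$
where the normalization $\bar{\mathcal R}$ is the parametric complexity. The features $x_s\in\mathbb R^d$ are independent standard Gaussian vectors, drawn once and then fixed. They are the rows of a matrix $X$ with column space $V$. The model depends only on $V+\mathbb R\mathbf 1$, which is uniformly distributed among the $(d+1)$-dimensional subspaces containing $\mathbf 1$.

Throughout,
$$
S\to\infty,\qquad d/S\to\delta\in(0,1),\qquad N/S\to\rho\in(0,\infty).\tag{1}
$$
An event is *overwhelmingly likely* if its probability is at least $1-e^{-cS}$ for some $c>0$ and all large $S$.

### 1.2 The Dirichlet law and its parameters

Let $\pi_k=k^ke^{-k}/k!$, with $\pi_0=1$. The frequency law of the Dirichlet NML [1,5] is
$$
q(k|z)=\frac{\pi_ke^{-zk}}{\mathcal N(z)},\qquad \mathcal N(z)=\sum_{k\ge0}\pi_ke^{-zk},
$$
where $z>0$ matches the mean to the number of points per state. The tree function identity gives $\mathcal N=1/(1-T)$, where $T\in(0,1)$ solves $T=e^{T-1-z}$. Hence $\mathcal N$ decreases from $\infty$ to $1$, and $q$ has mean $\mathcal N(\mathcal N-1)$.

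Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. For $x>0$ put
$$
\Lambda(x)=\Phi(x)+\frac{\varphi(x)}x,\quad D(x)=\frac{\varphi(x)}{x\Lambda(x)},\quad M=\Lambda(\Lambda-1),\quad \kappa(x)=1-\frac{x\bar\Phi(x)}{\varphi(x)}.
$$
We have
$$
\Lambda'=-\frac{\varphi}{x^2},\qquad \frac1D=1+\frac{x\Phi}{\varphi},\qquad \kappa(x)=\int_0^\infty ye^{-xy-y^2/2}dy,\qquad \frac MD=\Lambda^2\kappa .
$$
So all these functions have negative derivatives. The range of $D$ is $(0,1)$, and that of both $M$ and $M/D$ is $(0,\infty)$. We can therefore define $b$, $h$ and $z$ uniquely by
$$
\rho=M(b)\min\Big\{1,\frac{\delta}{D(b)}\Big\},\qquad h=\max\{b,D^{-1}(\delta)\},\qquad \mathcal N(z)=\Lambda(b).\tag{2}
$$
Finally, set
$$
\sigma=\frac{D(h)}{D(b)},\qquad r(\delta,\rho)=\rho z+\log\Lambda(h)+\delta\log\frac hb.\tag{3}
$$
Note that $0<\sigma\le1$ and $\sigma M(b)=\rho$.

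## 2. Results

### 2.1 NML codes of random models generate Dirichlet frequencies

**Theorem 1.** *Assume (1) and fix $\epsilon>0$. It is overwhelmingly likely that the features have both of the following properties.*

*(a) $|\bar{\mathcal R}/S-r(\delta,\rho)|\le\epsilon$.*

*(b) A sample drawn from $\bar P$ is overwhelmingly likely to satisfy*
$$
\sum_{k\ge1}k\,\Big|\frac{m_k}S-\sigma\, q(k|z)\Big|\le\epsilon,\qquad \inf_\theta D_{KL}\big(\hat p\,\|\,f(\cdot|\theta)\big)\le\epsilon .
$$

Since $q(\cdot|z)$ has mean $\rho/\sigma$, these are the frequencies of the Dirichlet NML with $N$ points on
$$
S_{\rm eff}=\sigma S
$$
states. In particular, the limiting profile decays as $k^{-1/2}e^{-zk}$, and the distribution that defines the relevance converges in total variation to its Dirichlet counterpart.

### 2.2 The parametric complexity has a second order transition

Let $\delta_c(\rho)=D(M^{-1}(\rho))$. By (2), $h=b$ when $\delta\ge\delta_c$, and $h>b$ otherwise.

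**Theorem 2.** *Fix $\rho>0$.*

*(a) For $\delta\ge\delta_c$, we have $\sigma=1$ and $r=\rho z+\log\mathcal N(z)$, which is the complexity per state of the Dirichlet model.*

*(b) For $\delta<\delta_c$, we have $\sigma=\delta/D(b)<1$, and $b$ and $z$ depend only on $\rho/\delta$.*

*(c) In both regions $\partial_\delta r=\log(h/b)$ and $\partial_\rho r=z$. Thus $\partial_\delta r$ is continuous, whereas $\partial^2_\delta r$ jumps at $\delta_c$ from a finite negative value to zero.*

*Proof.* Parts (a) and (b) follow from (2) and (3). Differentiating $\mathcal N(z)=\Lambda(b)$ gives $dz/db=D(b)/(bM(b))$.

For $\delta<\delta_c$, the derivatives of the expression for $r$ with respect to $h$ and $b$ are
$$
\frac{\delta-D(h)}h\qquad\text{and}\qquad\frac{\rho D(b)/M(b)-\delta}b .
$$
Both vanish by (2). For $\delta\ge\delta_c$, the expression $\rho z+\log\Lambda(b)$ is likewise stationary in $b$. This gives the first derivatives of $r$.

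Below $\delta_c$, the equations $D(h)=\delta$ and $(M/D)(b)=\rho/\delta$ give $\partial_\delta h<0<\partial_\delta b$, with finite nonzero limits at $\delta_c$. This gives the jump. ∎

For example, $\delta_c(1)\approx0.60$ and $\delta_c(10)\approx0.85$. So with one observation per state, a random model with about $0.6S$ parameters is as complex, up to $o(S)$, as the model with all $S-1$. Below $\delta_c$, the alphabet size drops out of the frequencies. For $N=10d$, one finds $S_{\rm eff}\approx1.19\,d$ for every larger alphabet proportional to $d$.

The critical line has a geometric meaning. At $\delta_c$, the number of parameters per state is $D(b)$ and the number of occupied states per parameter is $\kappa(b)$. The curve $(D,\kappa)$ is the weak neighborliness threshold of a randomly projected simplex [10,11]. Thus the transition occurs where the support of a typical Dirichlet sample stops being a face of $\mathrm{conv}\{x_s\}$.

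### 2.3 Large deviations of the resolution localize at a negative tilt

The tilted code of [1] is $\bar P_\beta(\hat s)\propto\bar P(\hat s)e^{N\beta\hat H[s]}$. Its transition is resolved on the scale $\beta\sim1/\log N$. By (2), $z(\delta,\rho)$ decreases continuously from $\infty$ to $0$ as $\rho$ grows. For $\zeta>0$, define $\rho_\zeta$ by $z(\delta,\rho_\zeta)=\zeta$.

**Theorem 3.** *Assume (1), fix $\zeta,\epsilon>0$, and let $\beta=-\zeta/\log N$. It is overwhelmingly likely, first over the features and then under $\bar P_\beta$, that*
$$
\Big|\frac{\hat H[s]}{\log N}-\min\Big\{1,\frac{\rho_\zeta}\rho\Big\}\Big|\le\epsilon .
$$

The normalized resolution therefore starts to fall, continuously, at $\beta\log N=-z(\delta,\rho)$. The mechanism is the condensation familiar from balls-in-boxes models and from large deviations with fat tails [12,13]. Theorem 3 locates it for the NML of a random model.

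## 3. Discussion

In the limit (1), the broad frequency law found in [1] for the Dirichlet model is also the law of almost every log-linear model. The model enters only through the effective alphabet. The reason is that, to exponential order, the code is dominated by samples that the model can reproduce exactly, and on these it agrees with the Dirichlet code up to normalization.

Two transitions should be distinguished. The localization point tends to $\beta=0$, as argued in [1], but on its natural scale it lies at a distance $z>0$ from the untilted code. The transition at $\delta_c$ needs no tilt. It is a singularity of the optimal regret itself.

Our estimates have precision $e^{o(S)}$. This determines the frequency law, but it does not determine the resolution or the relevance up to an additive constant. We also make no claim about structured features, or about alphabets much larger than $d$, as in the Sherrington–Kirkpatrick model.

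## Appendix A. Upper bound on the parametric complexity

In Appendices A and B, $0<b\le h$ are arbitrary constants unless stated otherwise, and
$$
t=b/h,\qquad \gamma=t^{-2}-1,\qquad \mathcal N(z)=\Lambda(b),\qquad A=\Lambda(b)-1 .
$$
Note that $\bar\Phi(b)+A=\varphi(b)/b$. The letter $g$ denotes a standard Gaussian variable or vector.

### A.1 Poisson form of the code

Let $P_k(w)=e^{-w}w^k/k!$ and $c_k(u)=\log(\pi_k/P_k(e^u))$. Each $c_k$ is convex with infimum zero. For a count vector $\mathbf k$ with total $N$, optimizing over the multiple of $\mathbf 1$ gives
$$
\Delta(\mathbf k):=\inf_{u\in V+\mathbb R\mathbf 1}\sum_sc_{k_s}(u_s)=N\inf_\theta D_{KL}(\hat p\|f(\cdot|\theta))\le N\log S .
$$
The law of the counts is then
$$
\bar P(\mathbf k)=e^{-\bar{\mathcal R}}\,\pi_N^{-1}\,e^{-\Delta(\mathbf k)}\prod_s\pi_{k_s},\qquad \pi_N\asymp N^{-1/2}.\tag{4}
$$

### A.2 Hitting a convex set

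The following Chernoff bound is a standard consequence of conic integral geometry. Stojnic [14] uses bounds of this kind for sparse recovery.

**Lemma 1.** *Let $t<1$, let $\mathcal K\subset\mathbb R^S$ be convex, and let $U$ be a fixed subspace with $d+\dim U\le S$. Then*
$$
\mathbb P\big(V+U\text{ meets }\mathcal K\setminus U\big)\le2t^{-d}\,\mathbb E\sup_{a\in U,\ \tau>0,\ u\in\mathcal K}e^{-\gamma|g-a-\tau u|^2/2}.
$$

*Proof.* Project onto $U^\perp\cong\mathbb R^n$. Let $C$ be the closed cone generated by the image of $\mathcal K$, with conic intrinsic volumes $v_j$. The image of $V$ is a uniform $d$-dimensional subspace.

By the Crofton formula [15, §6.5], this subspace meets $C\setminus\{0\}$ with probability $2(v_{n-d+1}+v_{n-d+3}+\cdots)$, unless $C$ is itself a subspace. In either case the probability is at most $2\sum_{j<d}v_{n-j}$.

By the Steiner formula [16, Prop. 3.3], $\mathrm{dist}(g,C)^2$ is a mixture of $\chi^2_j$ laws with weights $v_{n-j}$. Hence $\mathbb Ee^{-\gamma\,\mathrm{dist}(g,C)^2/2}=\sum_jt^jv_{n-j}$, and the bound follows. ∎

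### A.3 The inequality for a single state

Let $t<1$ and $0\le\lambda\le1/2$. For $\vartheta=(\alpha,\mu)$ with $\alpha\ge0$, define
$$
Q^\lambda_k(g;\vartheta)=\sup_{v\in\mathbb R}\exp\Big(-(1-\lambda)c_k(\alpha v+\mu)-\frac\gamma2(g-v)^2\Big)\le1 .
$$
Compactify this half-plane to a space $\Theta$ by adding one point at infinity in each direction. Label these points by $a=\lim(-\mu/\alpha)\in[-\infty,\infty]$.

As $\vartheta\to a$, the quantity $\alpha v+\mu$ tends to $-\infty$ for $v<a$ and to $+\infty$ for $v>a$, locally uniformly. For finite $a$, it takes any prescribed value at a point tending to $a$. So $Q_k^\lambda$ extends continuously to $\Theta$, with values that do not depend on $\lambda$:
$$
Q_0(g;a)=e^{-\gamma(g-a)_+^2/2},\qquad Q_k(g;a)=e^{-\gamma(g-a)^2/2}\quad(k\ge1).\tag{5}
$$
For a sequence $y$ with $\sum_k\pi_ke^{-zk+y_k}<\infty$, define the continuous function
$$
W_{\lambda,y}(\vartheta)=\sum_k\pi_ke^{-zk+y_k}\,\mathbb E\,Q_k^\lambda(g;\vartheta),\qquad W=W_{0,0}.
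$$
For $t=1$, let $\Theta$ be a single point and set $Q\equiv1$.

**Lemma 2.** *We have $\max_\Theta W=\Lambda(h)$. For $t<1$, the only maximizer is the point at infinity $a=h$.*

*Proof.* The case $t=1$ is the identity $\mathcal N(z)=\Lambda(b)$. Let $t<1$.

*Boundary.* When $\alpha=0$,
$$
W=\sum_ke^{-zk}P_k(e^\mu)\le1<\Lambda(h).
$$
At infinity, Gaussian integration of (5) gives
$$
W=J(a):=\Phi(a)+t\frac{\varphi(a)}{\varphi(ta)}\big(\Lambda(b)-\Phi(ta)\big).
$$
With $x=ta$,
$$
J'(a)=(1-t^2)\frac{\varphi(a)}{\varphi(x)}\Big[\varphi(x)-x\big(\Lambda(b)-\Phi(x)\big)\Big].
$$
The bracket is positive for $x\le0$, and it equals $x(\Lambda(x)-\Lambda(b))$ for $x>0$. So $J$ has its unique maximum at $a=h$, and $J(h)=\Lambda(h)$.

It remains to show that $W<\Lambda(h)$ at every interior stationary point.

*Using stationarity.* Let $v$ be the maximizer in $Q_k^0$, and put
$$
w=e^{\alpha v+\mu},\qquad \xi=w-k,\qquad \eta=\frac{\alpha}{t\gamma}.
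$$
The first-order condition is $g=v+t\eta\xi$. This is an increasing bijection $v\mapsto g$, with $dg=(1+t\eta\alpha w)\,dv$. Therefore
$$
W=\sum_ke^{-zk}\int P_k(w)\,e^{-\eta^2\xi^2/2-t\eta v\xi}\,(1+t\eta\alpha w)\,\varphi(v)\,dv.\tag{6}
$$
We have $\partial_\mu Q^0_k=-\xi Q^0_k$ and $\partial_\alpha Q^0_k=-v\xi Q^0_k$. Both are $O(1+|g|)$, uniformly in $k$ and locally uniformly in $\vartheta$, so we may differentiate $W$ termwise.

At a stationary point, $\xi$ and $v\xi$ therefore have mean zero under the probability measure proportional to the integrand of (6). By Jensen's inequality, inserting a factor $e^{t\eta v\xi-\nu\xi}$ cannot decrease (6), for any real $\nu$. Thus
$$
W\le\int(1+t\eta\alpha w)\,\psi(w)\,\varphi(v)\,dv,\qquad \psi(w)=\sum_ke^{-zk}P_k(w)e^{-\eta^2(w-k)^2/2-\nu(w-k)}.\tag{7}
$$

*Choosing $\nu$.* Let $\nu$ minimize $I=\int_0^\infty\psi(w)\,dw$. A minimizer exists because $w-k$ takes both signs. Comparing with $\nu=b\eta$ and using $P_k\le\pi_k$,
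$$
I\le\sum_k\pi_ke^{-zk}\int_{-k}^\infty\frac{\varphi(b+\eta\xi)}{\varphi(b)}\,d\xi<\frac{\bar\Phi(b)+A}{\eta\varphi(b)}=\frac1{b\eta}.\tag{8}
$$

The same choice of $\nu$ gives a second inequality. With $\xi'=w'-k'$, the convolution property of the Poisson law gives
$$
\psi(w+w')=\sum_{k,k'}\Big[e^{-zk}P_k(w)e^{-\eta^2\xi^2/2-\nu\xi}\Big]\Big[e^{-zk'}P_{k'}(w')e^{-\eta^2\xi'^2/2-\nu\xi'}\Big]e^{-\eta^2\xi\xi'}.
$$
Use $e^{-\eta^2\xi\xi'}\ge1-\eta^2\xi\xi'$ and integrate over $w'>0$. The term linear in $\xi'$ vanishes because $dI/d\nu=0$. Hence
$$
\int_w^\infty\psi\ \ge\ I\,\psi(w)\qquad\text{for all }w\ge0.\tag{9}
$$

*Conclusion.* Put $\Psi(v)=I^{-1}\int_{w(v)}^\infty\psi$. Then $-\Psi'=\alpha w\psi/I$ is a probability density on $\mathbb R$, and $\psi(w)\le\Psi(v)$ by (9). Inserting both facts in (7) and integrating by parts,
$$
W\le\int(\Psi-t\eta I\,\Psi')\,\varphi\,dv=\int(-\Psi')\,(\Phi+t\eta I\varphi)\,dv .
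$$
By (8), $t\eta I<1/h$. The function $\Phi(v)+\varphi(v)/h$ has derivative $\varphi(v)(1-v/h)$, so its maximum is $\Lambda(h)$. Hence $W<\Lambda(h)$. ∎

### A.4 Summing over samples

**Lemma 3.** *Assume (1). For fixed $\lambda$ and $y$ as above,*
$$
\mathbb E\sum_{|\mathbf k|=N}e^{-(1-\lambda)\Delta(\mathbf k)}\prod_s\pi_{k_s}e^{y_{k_s}}\le e^{Nz+o(S)}\,t^{-d}\,\big(\max_\Theta W_{\lambda,y}\big)^S .
$$

*Proof.* We insert $1=e^{Nz}\prod_se^{-zk_s}$ and drop the constraint on the total. For $t=1$, it then suffices to use $\Delta\ge0$.

For $t<1$, start from
$$
e^{-(1-\lambda)\Delta}\le\sum_{1\le j\le N\log S+1}e^{-(1-\lambda)(j-1)}\,1\{\Delta<j\}.
$$
If $\Delta<j$, then $V+\mathbb R\mathbf 1$ meets the open convex set $\mathcal K_j=\{u:\sum_sc_{k_s}(u_s)<j\}$, and it does so outside $\mathbb R\mathbf 1$. On $\mathcal K_j$,
$$
e^{-(1-\lambda)(j-1)}\le e\cdot e^{-(1-\lambda)\sum_s c_{k_s}(u_s)}.
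$$
Lemma 1 with $U=\mathbb R\mathbf 1$ therefore gives
$$
\mathbb Ee^{-(1-\lambda)\Delta}\le2e(N\log S+1)\,t^{-d}\,\mathbb E\sup_{\vartheta\in\Theta}\prod_sQ^\lambda_{k_s}(g_s;\vartheta).
$$

Fix $\epsilon>0$. By compactness and dominated convergence, $\Theta$ is covered by finitely many open sets $O$ satisfying
$$
\sum_k\pi_ke^{-zk+y_k}\,\mathbb E\sup_OQ_k^\lambda\le\max_\Theta W_{\lambda,y}+\epsilon .
$$
Bound the supremum over $\Theta$ by the sum, over these sets, of $\prod_s\sup_OQ^\lambda_{k_s}$. The expectation and the sum over $\mathbf k$ now factorize over states. Finally let $\epsilon\to0$. ∎

## Appendix B. Samples that the model fits exactly

Call a nonempty proper set $G\subset\chi$ a *face* of a subspace if some vector of the subspace vanishes on $G$ and is negative elsewhere. Enlarging the subspace preserves faces. Let $n_K$ count the faces of size $K$. For $V+\mathbb R\mathbf 1$, these correspond to the faces of $\mathrm{conv}\{x_s\}$ with $K$ vertices.

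Expected face numbers are classical [10,11,17]. We need a lower bound that holds with high probability, so we include a proof. It combines a planting argument, as in [18], with Frieze's idea [19] of improving a small probability by concentration.

**Lemma 4.** *Let $b<h$, $d/S\to D(h)$ and $K/d\to\kappa(b)$, and put $\mathcal B=A^{-K}t^{-d}\Lambda(h)^S$. For every sufficiently small $\epsilon>0$, the model with $d+\lceil\epsilon S\rceil$ features is overwhelmingly likely to have $n_K\ge e^{-\epsilon S}\mathcal B$.*

*Proof.* **Step 1: a uniform upper bound.** We claim that, uniformly over fixed subspaces $U$ of dimension at most three,
$$
\mathbb E\,n_K(V+U)\le e^{o(S)}\mathcal B.\tag{10}
$$
Since $K<d$, some nonzero vector of $V$ vanishes on any given $G$ of size $K$. So, almost surely, a face of size $K$ can be exposed by a vector outside $U$. By Lemma 1, the probability that $G$ is a face is at most
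$$
2t^{-d}\,\mathbb E\sup_{a\in U}\prod_{s\in G}Q_1(g_s;a_s)\prod_{s\notin G}Q_0(g_s;a_s).
$$
Fix $\epsilon'>0$. Since $J\le\Lambda(h)$, we can partition $[-\infty,\infty]$ into finitely many intervals on each of which
$$
\mathbb E\sup Q_0+A\,\mathbb E\sup Q_1\le\Lambda(h)+\epsilon' .
$$
As $a$ ranges over $U$, its coordinates are assigned to these intervals in only $O(S^3)$ ways, since the assignments are cells of an arrangement of $O(S)$ hyperplanes. Summing over the assignments, and over $G$ with weight $A^{|G|}$, gives (10).

**Step 2: a first moment.** Let $v$ be an independent uniform unit vector in $\mathbb R^d$. For a set $F$ of $d$ states, let $\omega$ be the unit normal to the affine hull of $\{x_s\}_{s\in F}$ with $v\cdot\omega>0$. Let $e$ be the normalized projection of $v$ onto $\omega^\perp$. Write
$$
e=\sum_{s\in F}\xi_sx_s,\qquad \sum_{s\in F}\xi_s=0 .
$$
Call $(G,F)$ *active* if $G\subset F$ has size $K$, $F$ is a facet with outer normal $\omega$, and $\xi_s>0$ on $F\setminus G$. Let $Y$ count the active pairs.

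Facets are almost surely simplices, so the set $G$ in an active pair is a face. Move its barycenter slightly in the direction $v$. The nearest point of the polytope then lies in the relative interior of the facet $F$. So $G$ determines $F$, and $Y\le n_K$.

Fix $F$ and complete $(\omega,e)$ to a random orthonormal basis. In this basis write $X=(u,u',Z)$, where $Z$ has $d-2$ columns. The affine Blaschke–Petkantschin formula [15, Thm. 7.2.7] gives the following description.

- The column $u$ is independent of $(u',Z)$. It has a common $N(0,1/d)$ value on $F$ and independent standard Gaussian entries elsewhere.
- The pair $(u',Z)$ has the standard Gaussian law, reweighted by $|\det(\mathbf 1_F,u'_F,Z_F)|$.

Let $\hat\xi=\xi/|\xi|$, extended by zero outside $F$. It is orthogonal to $\mathbf 1$ and to the columns of $Z$. The determinant equals $\sqrt d\,|u'\cdot\hat\xi|\,\nabla$, where $\nabla$ is the volume spanned by the centered columns of $Z_F$. The linear Blaschke–Petkantschin formula [15, Thm. 7.2.1] contributes a second factor $\nabla$, with these consequences.

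- The vector $\hat\xi$ is uniform on the unit sphere of zero-sum vectors supported on $F$.
- Given $(u,u',\hat\xi)$, the columns of $Z$ have the law of independent standard Gaussian vectors in $\hat\xi^\perp$, reweighted by $\nabla^2$.

Whether $(G,F)$ is active depends only on $(u,\hat\xi)$. Consequently,
$$
\mathbb EY=\binom Sd\binom dK\,\mathbb E\big[\Phi(g/\sqrt d)^{S-d}\big]\;p,\qquad p=\mathbb P(\hat\xi_s>0\text{ on }F\setminus G).
$$
Restricting to $g\ge h\sqrt d$ bounds the expectation below by $e^{-dh^2/2-o(S)}\Phi(h)^{S-d}$.

To estimate $p$, view $\hat\xi$ as the direction of a Gaussian vector conditioned to have zero sum, and shift each mean to $-b$. This gives
$$
p=\sqrt{2\pi d}\;e^{db^2/2}\,\bar\Phi(b)^{d-K}f_0 .
$$
Here $f_0$ is the density at zero of a sum of $d$ independent $N(-b,1)$ variables, $d-K$ of which are conditioned to be positive. The sum has mean $(d-K)\varphi(b)/\bar\Phi(b)-db=o(d)$, variance $O(d)$, and an independent Gaussian component of variance $K$. Jensen's inequality gives $f_0\ge e^{-o(S)}$.

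By the assumptions on $d/S$ and $K/d$, Stirling's formula gives
$$
\binom Sd\Phi(h)^{S-d}\Big(\frac{\varphi(h)}h\Big)^d=e^{o(S)}\Lambda(h)^S,\qquad \binom dK\bar\Phi(b)^{d-K}A^K=e^{o(S)}\Big(\frac{\varphi(b)}b\Big)^d .
$$
Multiplying these estimates yields
$$
\mathbb EY\ge e^{-o(S)}\mathcal B.\tag{11}
$$

**Step 3: a subexponential probability.** Condition on $(u,u',\hat\xi)$ and first omit the weight $\nabla^2$. The column space of $Z$ is then a uniform $(d-2)$-dimensional subspace of $\hat\xi^\perp$. It can be coupled to lie inside a uniform $d$-dimensional subspace of $\mathbb R^S$.

Apply (10) with $U=\mathrm{span}(\mathbf 1,u,u')$. For each $\epsilon'>0$, the event $n_K>e^{\epsilon'S}\mathcal B$ has exponentially small probability, uniformly in the conditioning.

Without the weight, $\nabla^2$ is a product of independent $\chi_1^2,\dots,\chi^2_{d-2}$ variables, so $\mathbb E\nabla^4/(\mathbb E\nabla^2)^2=d(d-1)/2$. By Cauchy–Schwarz, the probability remains exponentially small when the weight is restored. Summing over pairs $(G,F)$,
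$$
\mathbb E[Y;\,n_K>e^{\epsilon'S}\mathcal B]=o(\mathbb EY).
$$
By (11), the event $n_K<e^{-\epsilon S/2}\mathcal B$ also contributes only $o(\mathbb EY)$. On the remaining event, $Y\le e^{\epsilon'S}\mathcal B$. Since $\epsilon'$ is arbitrary,
$$
\mathbb P\big(n_K\ge e^{-\epsilon S/2}\mathcal B\big)\ge e^{-o(S)}.\tag{12}
$$

**Step 4: stability of faces.** Put $B=(\mathbf 1,X)$ and $\ell=\lceil\epsilon S/16\rceil$. For a small constant $c>0$, it is overwhelmingly likely that
$$
\|B\|\le5\sqrt S,\qquad s_{\min}(B_E)\ge c\sqrt S\ \text{ for every set $E$ of $d+\ell$ rows}.\tag{13}
$$
The norm bound is standard. It also implies the lower bound on $|B_E\theta|$ for unit vectors $\theta$ in a fixed small neighborhood of the two intercept directions. Cover the other unit vectors by a $c$-net of size $(3/c)^{d+1}$. At each net point,
$$
\mathbb P(|B_E\theta|\le6c\sqrt S)\le(Cc)^{d+\ell},
$$
with $C$ independent of $c$. A union bound over the net and the at most $2^S$ sets $E$ proves (13) for small $c$.

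Suppose that $X$ satisfies (13), that $G$ is a face for $X$, and that $\|X-X'\|\le\eta\sqrt S$. We claim that, if $\eta$ is a small enough constant, the cone
$$
T_G=\{\xi:\ \mathbf 1\cdot\xi=0,\ X'^{\top}\xi=0,\ \xi_s\ge0\text{ for }s\notin G\}
$$
has Gaussian width $\mathbb E\sup_{\xi\in T_G,|\xi|\le1}g\cdot\xi$ at most $\frac12\sqrt{\epsilon S}$.

Expose $G$ by $u=B\theta$ with $|\theta|=1$. Let $E$ index the $d+\ell$ smallest values of $|u_s|$. By (13), $|u_s|\ge c$ outside $E$, so $G\subset E$. Take $\xi\in T_G$ with $|\xi|\le1$, and let $\xi'$ be its part outside $E$. Then
$$
|B^\top\xi|\le\eta\sqrt S,\qquad c\|\xi'\|_1\le-u\cdot\xi\le\eta\sqrt S .
$$
Solving $B_E^\top\xi_E=B^\top\xi-B^\top\xi'$ with the pseudoinverse gives
$$
\xi=\xi^0+\xi^1+\Gamma\xi' .
$$
Here $\xi^0$ lies in the unit ball of the $(\ell-1)$-dimensional space $\ker B_E^\top$, we have $|\xi^1|\le\eta/c$, and $\Gamma$ is a fixed matrix of norm at most $1+5/c$.

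For any $R>0$, the set of possible $\xi'$ has width at most
$$
\sqrt S\,\Big(R\eta/c+\big[\mathbb E(|g|-R)_+^2\big]^{1/2}\Big).
$$
By the Sudakov–Fernique inequality, applying $\Gamma$ multiplies this bound by at most $\|\Gamma\|$. The term $\xi^0$ contributes at most $\frac14\sqrt{\epsilon S}$, and $\xi^1$ at most $\eta\sqrt S/c$. Taking $R$ large and then $\eta$ small proves the claim.

**Step 5: adding features.** Let $\mathcal A$ be the set of matrices that satisfy (13) and the event in (12). Then $\mathbb P(\mathcal A)\ge e^{-o(S)}$. For a Gaussian matrix $X'$, concentration in the Frobenius distance gives
$$
\mathbb P\big(\mathrm{dist}(X',\mathcal A)\ge\eta\sqrt S\big)\le e^{-\eta^2S/4}/\mathbb P(\mathcal A).
$$
So it is overwhelmingly likely that at least $e^{-\epsilon S/2}\mathcal B$ sets $G$ of size $K$ have cones $T_G$ of width at most $\frac12\sqrt{\epsilon S}$.

Add $m=\lceil\epsilon S\rceil$ independent Gaussian columns $X''$. By Gordon's escape theorem [20], a closed cone of width at most $\frac12\sqrt m$ meets $\ker X''^\top$ nontrivially with probability $e^{-\Omega(m)}$. If $T_G\cap\ker X''^\top=\{0\}$, Motzkin's theorem of the alternative shows that $G$ is a face of the span of $(\mathbf 1,X',X'')$. By Markov's inequality, it is overwhelmingly likely that at least half of these sets become faces. ∎

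**Lemma 5.** *Assume (1) and fix $\epsilon>0$. It is overwhelmingly likely that*
$$
\sum_{\substack{|\mathbf k|=N\\ \mathrm{supp}\,\mathbf k\text{ is a face}}}\prod_s\pi_{k_s}\ge e^{S(r(\delta,\rho)-\epsilon)}.
$$
*Almost surely, every term of this sum has $\Delta(\mathbf k)=0$.*

*Proof.* By general position, the feature vectors on a face are affinely independent. So some $u\in V+\mathbb R\mathbf 1$ equals $\log k_s$ on the support of $\mathbf k$. Adding large multiples of an exposing vector shows that $\Delta=0$.

Take $\delta'<\min\{\delta,\delta_c\}$, and let $b,h,z$ solve (2) at $(\delta',\rho)$. Put $d'=\lfloor\delta'S\rfloor$ and $K=\lfloor N/\Lambda(b)^2\rfloor$. Since $M/D=\Lambda^2\kappa$, we have $K/d'\to\kappa(b)$.

The law $\pi_ke^{-zk}/A$ on $k\ge1$ has mean $\Lambda(b)^2$. By the local limit theorem, each face of size $K$ therefore contributes $A^Ke^{Nz-o(S)}$ to the sum.

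Apply Lemma 4 with $d'$ in place of $d$ and with any small $\epsilon'<\delta-\delta'$. The sum is at least $e^{S(r(\delta',\rho)-\epsilon')-o(S)}$. As $\delta'$ increases to $\min\{\delta,\delta_c\}$, the value $r(\delta',\rho)$ tends to $r(\delta,\rho)$. ∎

## Appendix C. Proofs of Theorems 1 and 3

### C.1 Typical samples

Take $b,h,z$ from (2). Lemmas 2 and 3 and Equation (4) give $\mathbb Ee^{\bar{\mathcal R}}\le e^{Sr+o(S)}$. Markov's inequality and Lemma 5 prove Theorem 1(a).

Let $\vartheta_*$ be the maximizer in Lemma 2. The numbers
$$
p_k=\pi_ke^{-zk}\,\mathbb EQ_k(g;\vartheta_*)/\Lambda(h)
$$
sum to one. For $k\ge1$ we have $\mathbb EQ_k(g;\vartheta_*)=t\varphi(h)/\varphi(b)$, so $p_k=\sigma q(k|z)$.

Fix $j\ge1$ and a sign. Put $y_k=\pm(1\{k=j\}-p_j)$ and $W_\lambda=W_{\lambda,\lambda y}$. Since $Q_k^\lambda(g;\vartheta_*)$ does not depend on $\lambda$,
$$
W_\lambda(\vartheta_*)=\Lambda(h)\sum_kp_ke^{\lambda y_k}=\Lambda(h)+O(\lambda^2).
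$$
Each $W_\lambda(\vartheta)$ is convex in $\lambda$. So, for $\lambda<\lambda_0$,
$$
W_\lambda\le W+\frac\lambda{\lambda_0}(W_{\lambda_0}-W).
$$
By compactness and the uniqueness in Lemma 2, the maximizers of $W_\lambda$ tend to $\vartheta_*$ as $\lambda\downarrow0$. Hence
$$
\limsup_{\lambda\downarrow0}\frac{\max W_\lambda-\Lambda(h)}\lambda\le\frac{W_{\lambda_0}(\vartheta_*)-\Lambda(h)}{\lambda_0}=O(\lambda_0).
$$
Letting $\lambda_0\to0$ shows that $\max W_\lambda\le\Lambda(h)+o(\lambda)$.

Put $L=\Delta\pm(m_j-Sp_j)$ and fix $\epsilon>0$. For a small fixed $\lambda$, Lemma 3 and part (a) make it overwhelmingly likely that
$$
e^{\bar{\mathcal R}}\sum_{\mathbf k}\bar P(\mathbf k)e^{\lambda L}\le e^{S(r+\lambda\epsilon/2)},\qquad \bar{\mathcal R}\ge S(r-\lambda\epsilon/4).
$$
Then $\bar P(L\ge\epsilon S)\le e^{-\lambda\epsilon S/4}$. Using both signs controls $\Delta+|m_j-Sp_j|$.

Apply this to finitely many values of $j$. The remaining tail in part (b) is small because $\sum_kkm_k/S\to\rho=\sum_kkp_k$. This proves Theorem 1. ∎

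### C.2 The tilted code

Put
$$
\Xi=\frac{\sum_sk_s\log k_s}{\log N}=N\Big(1-\frac{\hat H[s]}{\log N}\Big),
$$
so that $\bar P_\beta\propto\bar Pe^{\zeta\Xi}$. Let $\rho_*=\min\{\rho,\rho_\zeta\}$. We show that, within any fixed error and with overwhelming probability,
$$
\frac1S\log\sum_{|\mathbf k|=N}e^{-\Delta+\zeta\Xi}\prod_s\pi_{k_s}\quad\text{equals}\quad\mathcal F(\zeta):=r(\delta,\rho_*)+\zeta(\rho-\rho_*).\tag{14}
$$

*Lower bound.* Apply Lemma 5 with sample size $N'=\lfloor N\rho_*/\rho\rfloor$, and add $N-N'$ points to the first occupied state. This map is injective and preserves the support, so $\Delta$ remains zero. It multiplies $\prod_s\pi_{k_s}$ by at least $\pi_N$, and it gives $\Xi\ge N-N'-o(S)$.

*Upper bound.* Take $\rho'<\rho_*$ and use the parameters $b,h,z$ of $(\delta,\rho')$, so that $z>\zeta$. For fixed $k_0$,
$$
\Xi\le o(S)+\sum_sk_s1\{k_s>k_0\}.
$$
With $y_k=\zeta k\,1\{k>k_0\}$, Lemma 2 gives
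$$
\max W_{0,y}\le\Lambda(h)+\sum_{k>k_0}e^{-(z-\zeta)k}.
$$
Apply Lemma 3 and Markov's inequality, and let $k_0\to\infty$. The resulting bound is $r(\delta,\rho')+z(\rho-\rho')$, which tends to $\mathcal F(\zeta)$ as $\rho'\uparrow\rho_*$. This proves (14).

By Theorem 2(c), $\rho_*$ is the unique maximizer of $r(\delta,\rho')+\zeta(\rho-\rho')$ over $0<\rho'\le\rho$. So $\mathcal F$ is differentiable, with $\mathcal F'(\zeta)=\rho-\rho_*$. Using (14) at $\zeta$ and at $\zeta\pm\lambda$ for small $\lambda$, Chernoff's bound shows that $\Xi/S$ concentrates exponentially at $\rho-\rho_*$ under $\bar P_\beta$. This is Theorem 3. ∎
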